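\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\tilde{w}}

\begin{document}

\title{Stratified Graphical Models beyond Decomposability - The Limits of Exact Marginal Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified graphical models represent context-specific independencies by labels on the edges of a graph. Their marginal likelihood has been calculated analytically under two restrictions: no label lies in a separator, and the labeled edges of each clique share a node. We determine what happens when either restriction is removed, for binary variables, decomposable underlying graphs and conjugate priors with integer hyperparameters. Without the first restriction the marginal likelihood can still be evaluated exactly, in terms of cyclotomic multiple zeta values. No smaller field of constants suffices, since together with the roots of unity these marginal likelihoods generate precisely the field of such values. Without the second restriction, already on complete graphs, the marginal likelihoods generate the same field as all real periods of Kontsevich and Zagier. An exact formula for all stratified graphs would therefore evaluate every real period. The method is illustrated on a model with four variables and one label, whose marginal likelihood is expressed through $\zeta(2)$ and $\zeta(3)$.
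\end{abstract}

\section{Introduction}
Bayesian learning of decomposable graphical models rests on the product formula of \citet{Dawid93} for the marginal likelihood. \citet{Nyman14} extended this formula to stratified graphs (SGs), in which a label on an edge specifies a context where two variables are independent. The extension covers decomposable SGs, which are subject to two restrictions. Edges in separators carry no labels, and within a clique all labeled edges meet in a node. The remaining SGs were regarded as analytically intractable, and inference for them was left as a problem for future research.

Later work has either approximated the marginal likelihood or retained a product structure. \citet{Nyman16} score non-decomposable SGs by the Bayesian information criterion. Exact formulas are available for labeled directed acyclic graphs \citep{Pensar15} and for staged trees \citep{Freeman11}, which include the decomposable context-specific models of \citet{Alexandr24}. These formulas are products of Dirichlet integrals, so their values are rational for integer hyperparameters. In algebraic statistics, \citet{Lin09} calculated marginal likelihoods of small mixture models exactly, while \citet{Borinsky23} and \citet{Schwartz26} applied methods developed for Feynman integrals. To our knowledge, it has not been determined which numbers an exact formula for non-decomposable SGs must produce.

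We answer this question for binary variables, decomposable underlying graphs and conjugate priors with integer hyperparameters. An SG satisfying the common node restriction will be called \textit{centered}. Table \ref{tab} summarizes the results. For centered SGs we give an exact evaluation that permits any number of labels in separators, and we show that the field of constants it uses cannot be reduced. For SGs on complete graphs we show that every real period can be recovered from marginal likelihoods by rational operations. Real periods include all real algebraic numbers and all finite volumes of sets defined by polynomial inequalities with rational coefficients. Grothendieck's period conjecture implies that some periods lie outside the field in the second row. We do not prove this, and none of our theorems depends on it.

\begin{table}[htb]
\begin{center}
\begin{tabular}{ll} \hline
Restrictions retained & Field generated by the marginal likelihoods \\ \hline
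Both & $\Q$ \citep{Nyman14} \\
Common node only & That of the cyclotomic multiple zeta values, once \\
 & roots of unity are adjoined (Theorems \ref{upper} and \ref{lowerZ}) \\
Separator only, or neither & That of all real periods (Theorem \ref{periods}) \\ \hline
\end{tabular}
\end{center}
\caption{The effect of the two restrictions that define decomposable SGs.}
\label{tab}
\end{table}

Several of our tools have precedents. Theorem \ref{fourier} is a Fourier form of the density ratio of \citet{Dickey71}, and \citet{Wong24} use the same device for Gaussian graphical models. The evaluation for centered SGs is an analogue for contour integrals of the theorem of \citet{Terasoma04} on sums over rational cones. The lower bounds are in the spirit of the universality theorems of \citet{Belkale03} for graph hypersurfaces and of \citet{Ritland24} for deformation quantization.

Section \ref{secSGM} introduces the models and priors. The exact evaluations are derived in Section \ref{secML} and the lower bounds in Section \ref{secLB}. Section \ref{secEx} works through an example, and Section \ref{secDisc} discusses the scope of the results. Three longer proofs are placed in the appendices.

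\section{Stratified Graphical Models and Conjugate Priors}
\label{secSGM}
Throughout, $G$ is a decomposable graph on a node set $\Delta$, with cliques $\mathcal{C}(G)$ and with separators $\mathcal{S}(G)$ counted with their multiplicity in a junction tree. The outcome space is $\mathcal{X}=\{0,1\}^{\Delta}$. For a table $a$ on $\mathcal{X}$, we write $a_A$ for its margin on $A\subseteq\Delta$ and $|a|$ for the sum of its entries. The indicator of an outcome $x$ is $\one_x$.

A \textit{label} on an edge $\{\delta,\gamma\}$ is an outcome of the variables adjacent to both of its nodes. It states that $X_\delta$ and $X_\gamma$ are independent given that outcome. A stratified graph $G_L$ consists of $G$ and a set $L$ of labels. Extend the outcome in a label by zeros to $\Delta\setminus\{\delta,\gamma\}$. The \textit{contrast} of the label is the table $u$ that equals $(-1)^{x_\delta+x_\gamma}$ on the four outcomes $x$ agreeing with this extension, and zero elsewhere.

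Let $W(G)$ be the space of sums $w(x)=\sum_{C\in\mathcal{C}(G)}w_C(x_C)$, and let $W(G_L)$ be the subspace on which $\langle u,w\rangle=0$ for the contrast of every label. The positive distributions of the stratified graphical model are those with $\log p\in W(G_L)$, see \citet{Nyman16}.

\begin{definition}
Centered SG. An SG is centered if every clique has a node that belongs to all labeled edges of that clique. A centered SG without labeled edges in separators is decomposable.
\end{definition}

\begin{definition}
Log-linear space. A log-linear space on a finite set $F$ of cells is a subspace $W\subseteq\R^F$ that has a rational basis and contains the constants. For $a\in\R^F$ put
\[
Z_W(a)=\int_W\exp\Big(\langle a,w\rangle-\sum_{x\in F}e^{w(x)}\Big)dw,
\]
where $dw$ is Lebesgue measure in a fixed rational basis. The table $a$ is admissible if $Z_W(a)$ is finite. The $\Q$-linear span of the numbers $Z_W(a)$, for admissible integer tables $a$, is denoted by $V(W)$.
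\end{definition}

The symbol $\doteq$ means equality up to a non-zero rational factor that does not depend on the table, such as the factor caused by a change of basis. The exponent above is concave, so the integral is finite exactly when the exponent tends to $-\infty$ along every ray. Hence $a$ is admissible if and only if $\langle a,h\rangle>0$ for every non-zero $h\in W$ with $h\geq0$.

We use the conjugate prior of \citet{Diaconis79}, whose density in the log-linear parameters is proportional to $\prod_xp(x)^{\alpha(x)}$. The hyperparameter $\alpha$ may be any integer table with positive clique margins. Write $W=W(G_L)$. Integrating out the total mass $\sum_xe^{w(x)}$ shows that a dataset $\mathbf{X}$ with table of counts $n$ has marginal likelihood
\begin{equation}
P(\mathbf{X}\mid G_L)=\frac{\Gamma(|\alpha|)}{\Gamma(|\alpha|+|n|)}\,\frac{Z_W(\alpha+n)}{Z_W(\alpha)}.
\label{ml}
\end{equation}
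For a decomposable SG on a complete graph, $\alpha\equiv1$ gives the prior of \citet{Nyman14}. When there are several cliques, those authors choose hyperparameters separately for each clique and separator. Ours are the margins of one table, as in \citet{Dawid93} and \citet{Massam09}.

\begin{definition}
Field of an SG. The field $\F(G_L)$ is generated over $\Q$ by the numbers $P(\mathbf{X}\mid G_L)$, as $\mathbf{X}$ ranges over all datasets.
\end{definition}

If a formula expresses the marginal likelihoods of $G_L$ rationally in a collection of constants, then the field generated by those constants contains $\F(G_L)$. We will find elements of this field on the boundary of the model.

\begin{definition}
Face. Let $F'$ be the zero set of a non-negative element of $W$. The space $W'=\{w|_{F'}:w\in W\}$ is a face of $W$. A table $b\in\R^{F'}$ is integral in $W$ if there is an integer table $a$ on $F$ such that $\langle a,w\rangle=\langle b,w|_{F'}\rangle$ for all $w\in W$.
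\end{definition}

A table that is integral in $W$ may have fractional entries. Both lower bounds depend on this fact.

\begin{lemma}
\label{span}
Let $W$ be a log-linear space.
\begin{enumerate}
\item For every admissible integer table $\alpha$, the numbers $Z_W(\alpha+n)$, with $n$ a non-negative integer table, span $V(W)$.
\item If $b$ is admissible for a face $W'$ and integral in $W$, then $Z_{W'}(b)\in V(W)$. In particular, $1\in V(W)$.
\item The field $\F(G_L)$ is generated by $V(W(G_L))$, and so does not depend on $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of the integrand in a direction $h\in W$ integrates to zero. For admissible $a$ this gives
\begin{equation}
\langle a,h\rangle Z_W(a)=\sum_xh(x)Z_W(a+\one_x).
\label{parts}
\end{equation}
Let $h_1,\ldots,h_r$ be non-zero integer generators of the cone $\{h\in W:h\geq0\}$. Applying \eqref{parts} with $h_j$ replaces $a$ by tables whose pairing with $h_j$ is larger by at least one, and whose other pairings are no smaller. For any $M$, the space $V(W)$ is therefore spanned by values $Z_W(b)$ at integer tables with $\langle b-\alpha-M,h_j\rangle\geq0$ for all $j$. By Farkas' lemma, $b-\alpha-u\geq M$ entrywise for some $u\in W^{\perp}$. Choose $M$ so that every vector of $W^{\perp}$ is within maximum-norm distance $M$ of an integer vector of $W^{\perp}$. After rounding $u$ in this way, $n=b-\alpha-u$ is a non-negative integer table and $Z_W(b)=Z_W(\alpha+n)$. This proves the first part.

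For the second part, extend $b$ by zeros. Suppose first that $F'$ is the zero set of an integer vector $h$ on an extreme ray of the cone. If $g\in W$ vanishes on $F'$, then $h\pm\varepsilon g\geq0$ for small $\varepsilon$, so $g\in\R h$. Thus the restriction map $W\to W'$ has kernel $\R h$. Along this kernel,
\[
\int_{-\infty}^{\infty}\Big(\sum_{x\notin F'}h(x)e^{w(x)+sh(x)}\Big)\exp\Big(-\sum_{x\notin F'}e^{w(x)+sh(x)}\Big)ds=1.
\]
Tonelli's theorem gives $Z_{W'}(b)\doteq\sum_{x\notin F'}h(x)Z_W(b+\one_x)$, and all terms are finite. A general non-zero $h\geq0$ is a sum of extreme vectors, each of which vanishes on $F'$. Restrict to the zero set of one of them and use induction on $|F|$. This expresses $Z_{W'}(b)$ as a rational combination of finite values $Z_W(b+n)$ with integer $n$. Each of these equals $Z_W(a+n)$, where $a$ is the integer table representing $b$. The empty face gives $1\in V(W)$.

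By the first part and \eqref{ml}, the marginal likelihoods span $V(W)/Z_W(\alpha)$. This span contains $1/Z_W(\alpha)$, and the third part follows.
\end{proof}

\section{Calculating the Marginal Likelihood for Centered Stratified Graphs}
\label{secML}
In the absence of labels, the integral is the normalizing constant of a hyper Dirichlet law \citep{Dawid93, Massam09},
\[
Z_{W(G)}(a)\doteq\Phi(a)=\frac{\prod_{C\in\mathcal{C}(G)}\prod_{x_C}\Gamma(a_C(x_C))}{\prod_{S\in\mathcal{S}(G)}\prod_{x_S}\Gamma(a_S(x_S))}.
\]
By analytic continuation this holds for complex tables whose clique margins have positive real parts. Choose contrasts $u_1,\ldots,u_k$ that form a basis for the constraints imposed by $L$ on $W(G)$, and put $u(t)=\sum_jt_ju_j$.

\begin{theorem}
\label{fourier}
For every SG and every real table $a$ with positive clique margins,
\begin{equation}
Z_{W(G_L)}(a)\doteq\frac{1}{(2\pi i)^k}\int_{i\R^k}\Phi(a+u(t))\,dt.
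\label{mb}
\end{equation}
\end{theorem}
\begin{proof}
Push the integrand of $Z_{W(G)}(a)$ forward under $w\mapsto(\langle u_j,w\rangle)_j$. The result is a positive, integrable and log-concave density on $\R^k$, which is therefore continuous. Up to rational factors, its value at zero is $Z_{W(G_L)}(a)$ and its Fourier transform is $\Phi(a+iu(y))$.

Root the junction tree at any clique and pair every separator with its child clique. Taking a margin does not increase the $\ell_1$ norm. Hence, for $y\in\R^k$,
\begin{equation}
\sum_C\|u(y)_C\|_1-\sum_S\|u(y)_S\|_1\;\geq\;\max_C\|u(y)_C\|_1\;\geq\;\kappa\|y\|
\label{decay}
\end{equation}
with some $\kappa>0$. The last inequality holds because the clique margins all vanish only when $y=0$. By Stirling's formula the transform decays exponentially, and Fourier inversion applies.
\end{proof}

For a decomposable SG the denominator of $\Phi$ is constant in \eqref{mb}. The integral then splits over the cliques, and each factor is one of the products of Dirichlet integrals found by \citet{Nyman14}. Labels in separators destroy this factorization. The common node restriction, however, has a consequence that survives.

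Let $A$ be a clique or a separator of a centered SG. The $A$-margin of a contrast is zero unless its edge lies in $A$. All labeled edges in $A$ share a node, so $u(t)_A$ changes sign when the variable at that node is flipped. The non-constant gamma factors in \eqref{mb} therefore occur in pairs of the form
\begin{equation}
\Gamma(r+M)\,\Gamma(r'-M)=\frac{\pi}{\sin\pi M}\prod_{j=0}^{r-1}(j+M)\prod_{j=1}^{r'-1}(j-M),
\label{pair}
\end{equation}
where $r,r'$ are positive integers and $M$ is an integer linear form in $t$. The integrand is thus a rational function times a trigonometric one.

\begin{definition}
Cyclotomic multiple zeta value. Let each of $\sigma_1,\ldots,\sigma_m$ be zero or a root of unity, with $\sigma_1\neq0$, and put
\[
I(\sigma_1,\ldots,\sigma_m;q)=\int_{0<t_1<\cdots<t_m<q}\frac{dt_1}{t_1-\sigma_1}\cdots\frac{dt_m}{t_m-\sigma_m}.
\]
The values at $q=1$, for $\sigma_m\neq1$, are the cyclotomic multiple zeta values. We write $\cZ$ for the $\Q$-algebra generated by these values, the roots of unity and $1/\pi$.
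\end{definition}

The algebra $\cZ$ contains $\pi$, $\log2$ and $\zeta(2),\zeta(3),\ldots$, among other numbers.

\begin{theorem}
\label{upper}
If $G_L$ is centered and $a$ is an integer table with positive clique margins, then $Z_{W(G_L)}(a)\in\cZ$. Hence every marginal likelihood of a centered SG is a quotient of two elements of $\cZ$.
\end{theorem}
\begin{proof}
Appendix A evaluates \eqref{mb} by a finite recursion.
\end{proof}

For a single label the evaluation is fully explicit.

\begin{theorem}
\label{single}
Suppose that $G_L$ has exactly one label, on an edge contained in $m$ cliques, and let $a$ be an integer table with positive clique margins. Then $R_a(t)=\Phi(a+tu_1)(\sin(\pi t)/\pi)^2$ belongs to $\Q(t)$, and its poles are integers of order at most $2m-2$. Moreover $Z_{W(G_L)}(a)\doteq\Lambda[R_a]$, where $\Lambda$ is the linear map with $\Lambda[1]=1$ and
\[
\Lambda[t^j]=B_j(1),\qquad
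\Lambda[(t+r)^{-j}]=\Lambda[(r+1-t)^{-j}]=j\Big(\zeta(j+1)-\sum_{l=1}^{r}l^{-j-1}\Big)
\]
for integers $j\geq1$ and $r\geq0$. Here $B_j$ is the Bernoulli polynomial.
\end{theorem}
\begin{proof}
The edge lies in $m$ cliques and $m-1$ separators, and each of them contributes two pairs \eqref{pair}. The polynomial in \eqref{pair} has simple integer roots, which gives the claims about $R_a$. The contour in \eqref{mb} can be moved to $\operatorname{Re}t=1/2$, so we may take
\[
\Lambda[f]=\frac{1}{2\pi i}\int_{1/2+i\R}f(t)\Big(\frac{\pi}{\sin\pi t}\Big)^2dt.
\]
The residue at an integer $l$ is $f'(l)$. For polynomials this yields $\Lambda[f(t+1)-f(t)]=f'(1)$, which determines the values $B_j(1)$ for $j\geq0$. For $f=(t+r)^{-j}$, closing the contour to the right yields $-\sum_{l\geq1}f'(l)$. The remaining case follows by substituting $1-t$ for $t$.
\end{proof}

The integral $\Lambda$ is familiar from the proof by \citet{Nesterenko96} that $\zeta(3)$ is irrational.

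\section{Lower Bounds for Non-Decomposable Stratified Graphs}
\label{secLB}
The first lower bound shows that the field of constants in Theorem \ref{upper} is the smallest possible one containing the roots of unity.

\begin{theorem}
\label{lowerZ}
The roots of unity and the marginal likelihoods of centered SGs together generate exactly the field of fractions of $\cZ$. It suffices to use SGs with two cliques in which all labeled edges share one node.
\end{theorem}
\begin{proof}
One inclusion is Theorem \ref{upper}. The other is proved in Appendix B.
\end{proof}

We next remove the common node restriction. A complete graph has no separators, so the other restriction holds for it automatically.

\begin{definition}
Real period. A real period \citep{KZ01} is the value of an absolutely convergent integral of a rational function over a subset of $\R^m$ given by polynomial inequalities, all coefficients being rational.
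\end{definition}

\begin{theorem}
\label{periods}
Every marginal likelihood of an SG is a quotient of real periods. Conversely, every finite set of real periods is contained in $\F(G_L)$ for some SG whose underlying graph is complete.
\end{theorem}

For instance, there is one SG from whose marginal likelihoods, under the prior $\alpha\equiv1$, both $\sqrt[3]{2}$ and $\Gamma(1/4)^4$ can be obtained by rational operations. The proof begins with a reduction that does not involve SGs.

\begin{lemma}
\label{cube}
Every finite set of real periods lies in the field generated by $V(W_0)$ for some log-linear space $W_0$.
\end{lemma}
\begin{proof}
Appendix C derives this from a theorem of \citet{Ayoub14}.
\end{proof}

It would now suffice to realize $W_0$ as a face of an SG, but in general this is impossible. Every space $W(G_L)$ contains all main effects, so each of its faces separates its cells by functions with values in $\{0,1\}$. The space $W_0$ encodes the coefficients of a polynomial by repeated cells, which no function in $W_0$ separates. To overcome this, we spread each cell over a symbol class of a Latin square. Fractional counts, combined with the multiplication formula of Gauss, then collapse each class back to a single cell.

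\begin{lemma}
\label{latin}
For every log-linear space $W_0$ there is an SG on a complete graph with $V(W_0)\subseteq\F(G_L)$.
\end{lemma}
\begin{proof}
We may assume that the number $K$ of cells is odd, since $V(W_0)\subseteq V(W_0\oplus\R)$. Index the cells by the residues modulo $K$. For a table $w(g,j)$ with $0\leq g,j<K$, let $\bar w(r)$ be the mean of the entries with $g+j\equiv r$, and put
\[
W_1=\{w:\bar w\in W_0\}.
\]
Every function of $g$ alone or of $j$ alone has constant $\bar w$, and so belongs to $W_1$.

Let $b$ be an admissible integer table for $W_0$ with $|b|$ divisible by $K$. By \eqref{parts} with $h=1$, the corresponding numbers $Z_{W_0}(b)$ span $V(W_0)$. Define
\[
\beta(g,j)=\frac{g+b(g+j)}{K}.
\]
The row sums $\beta_{g+}=g+|b|/K$ and the column sums $\beta_{+j}=(K-1)/2+|b|/K$ are integers. With $\kappa=(2\pi)^{(K-1)/2}K^{-1/2}$, Liouville's integral states that
\[
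\int_{w_0+\cdots+w_{K-1}=Ky}\exp\Big(\sum_{g=0}^{K-1}\Big(\frac{gw_g}{K}-e^{w_g}\Big)\Big)dw_1\cdots dw_{K-1}=\kappa\exp(-Ke^y).
\]
Indeed, integrating both sides against $Ke^{sy}dy$ gives the multiplication formula $\prod_g\Gamma((s+g)/K)=\kappa K^{1-s}\Gamma(s)$. Each class $g+j\equiv r$ has one cell in every row, so the identity applies to each of the $K$ classes. Translating $\bar w$ by $\log K$ then gives
\begin{equation}
Z_{W_1}(\beta)\doteq\kappa^KK^{-|b|}Z_{W_0}(b).
\label{gauss}
\end{equation}

We now construct an SG that has $W_1$ as a face and in which every such $\beta$ is integral. Its nodes are row nodes $p_g$, column nodes $q_j$ and further auxiliary nodes. Identify an outcome with the set of nodes taking the value one. Let $\tw$ be $w$ minus the affine function that agrees with $w$ on sets of size at most one. On a complete graph, the available labels are precisely the equations
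\[
\tw(x)=\tw(x\setminus\{\delta\})+\tw(x\setminus\{\gamma\})-\tw(x\setminus\{\delta,\gamma\})
\]
for distinct $\delta,\gamma\in x$. Put $z_{gj}=\tw(\{p_g,q_j\})$, and consider the system
\[
z\in W_1,\qquad Kz'_{gj}=z_{gj}\quad\text{for all }g,j.
\]
By introducing more unknowns, write it as a list of equations of the form $z_1=z_2+z_3$, with repetitions allowed. Represent each unknown other than the $z_{gj}$ by the value of $\tw$ on its own pair of new nodes. For each equation in the list take four new nodes, written $1,2,3,4$, and impose the labels
\begin{gather*}
\tw(34)=0,\qquad \tw(123)=\tw(12)+\tw(13),\qquad \tw(124)=\tw(12)+\tw(14),\\
\tw(134)=\tw(13)+\tw(14),\qquad \tw(234)=\tw(23)+\tw(24),\\
\tw(1234)=\tw(123)+\tw(124)-\tw(12)=\tw(134)+\tw(234)-\tw(34).
\end{gather*}
They can be solved for their left-hand sides exactly when $\tw(12)=\tw(23)+\tw(24)$.

These three values must be equated with the three unknowns. On a triple $\{e,f,k\}$, the two labels $\tw(efk)=\tw(ef)+\tw(ek)=\tw(ef)+\tw(fk)$ determine $\tw(efk)$ and force $\tw(ek)=\tw(fk)$. Given disjoint pairs $pq$ and $p'q'$, take a new node $k$ and use this device on the triples $pqk$, $pp'k$ and $p'q'k$ to force
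\[
\tw(pq)=\tw(pk)=\tw(p'k)=\tw(p'q').
\]
The triples and the intermediate pairs contain $k$, so they are used nowhere else. Consequently the labels impose exactly the required system on the unknowns.

Let $\mathcal{D}$ be the family of outcomes containing at most one row node and at most one column node. The four outcomes of every label lie in $\mathcal{D}$. For $x\in\mathcal{D}$, let $h(x)$ be two, minus the number of row and column nodes in $x$, plus the number of auxiliary nodes in $x$. Put $h=1$ outside $\mathcal{D}$. Since $h$ is affine on $\mathcal{D}$, it belongs to $W=W(G_L)$. It is non-negative and vanishes exactly on the outcomes $\{p_g,q_j\}$, where
\[
w(\{p_g,q_j\})=z_{gj}+w(\{p_g\})+w(\{q_j\})-w(\emptyset).
\]
This face is therefore $W_1$. Moreover, for $w\in W$,
\[
\sum_{g,j}\beta(g,j)w(\{p_g,q_j\})=\sum_{g,j}K\beta(g,j)z'_{gj}+\sum_g\beta_{g+}w(\{p_g\})+\sum_j\beta_{+j}w(\{q_j\})-|\beta|w(\emptyset).
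\]
The right-hand side is an integer combination of values of $w$, so $\beta$ is integral in $W$. Lemma \ref{span} and \eqref{gauss} give $\kappa^KV(W_0)\subseteq V(W)\subseteq\F(G_L)$. As $1\in V(W_0)$, the field contains $\kappa^K$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{periods}]
Choose an integer basis of $W=W(G_L)$ that includes the constant one, and take the exponentials of the coordinates as new variables. For an admissible integer table $a$, this presents $Z_W(a)/\Gamma(|a|)$ as the integral of a positive rational function over an orthant. The first claim now follows from \eqref{ml}. The converse follows from Lemmas \ref{cube} and \ref{latin}.
\end{proof}

\section{Illustration of a Label in a Separator}
\label{secEx}
Let $G$ have the cliques $\{1,2,3\}$ and $\{1,2,4\}$, and place the label $(X_3,X_4)=(0,0)$ on the separator $\{1,2\}$. This SG is centered but not decomposable. Take $\alpha$ to be the indicator of $x_3=x_4$, so that all clique hyperparameters equal one and $|\alpha|=8$. In the notation of Theorem \ref{single},
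\[
R_\alpha(t)=\frac{t^2}{(1-t^2)^2}=\frac14\Big(\frac{1}{(1-t)^2}+\frac{1}{(1+t)^2}-\frac{1}{1-t}-\frac{1}{1+t}\Big),
\]
and hence $\Lambda[R_\alpha]=(4\zeta(3)-2\zeta(2)-1)/4$. The single observation $(0,0,0,0)$ multiplies $R_\alpha$ by $(1+t)^2/(2+t)$, giving
\[
R_{\alpha+n}(t)=\frac{1}{3(1-t)^2}-\frac{5}{9(1-t)}+\frac{4}{9(2+t)}.
\]
By \eqref{ml}, its marginal likelihood is
\[
P(\mathbf{X}\mid G_L)=\frac{6\zeta(3)-\zeta(2)-5}{18\,(4\zeta(3)-2\zeta(2)-1)}=0.06081\ldots,
\]
compared with $1/16$ without the label. Any other dataset requires one partial fraction decomposition and no further constants.

\section{Discussion}
\label{secDisc}
The two restrictions in the definition of a decomposable SG play different roles. The separator restriction makes the marginal likelihood factorize, but exact evaluation remains possible without it. The common node restriction pairs the gamma factors in \eqref{mb}, and this is what confines the marginal likelihood to cyclotomic multiple zeta values. Without it, the marginal likelihoods generate as large a field as convergent integrals of rational functions over semialgebraic sets do.

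The lower bounds concern exact expressions. They recover a constant from finitely many marginal likelihoods of SGs that may have many nodes, and they do not obstruct numerical approximation. We also make no claim about the running time of the recursion in Appendix A. For structure learning, it would be useful to identify the patterns of separator labels for which it is as economical as Theorem \ref{single}.

\section*{Appendix A}
Proof of Theorem \ref{upper}.

\medskip\noindent
Let $\mathcal{H}_0$ be the $\cZ$-algebra of functions on $(0,1)$ generated by $q^{\pm1}$, $\log q$, the functions $(q-\sigma)^{-1}$ for roots of unity $\sigma$, and the integrals $I(\sigma_1,\ldots,\sigma_m;q)$. We use two standard properties of these hyperlogarithms, see \citet[Section 5]{Brown09} and \citet{Panzer15}.
\begin{enumerate}
\item[(H1)] The algebra $\mathcal{H}_0$ is closed under $q\mapsto q^N$ for positive integers $N$, and each element has a primitive in $\mathcal{H}_0$.
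\item[(H2)] If an element has a finite limit at $0$ or at $1$, then that limit lies in $\cZ$.
\end{enumerate}
Let $\mathcal{H}$ consist of the continuous functions of $s\in\R$ that, on each of the half-lines $s<0$ and $s>0$, belong to $\mathcal{H}_0$ as functions of $q=e^{-|s|/N}$ for some $N$. By (H2), their values at $s=0$ lie in $\cZ$.

A \textit{form} will mean an affine function on $\mathbb{C}^k$ with rational coefficients. A \textit{kernel} is a function $T=g/\prod_l\sin\pi M_l$ with the following properties. The $M_l$ are non-constant forms, and $g$ is a $\cZ$-linear combination of functions $e^{i\pi M}$ with $M$ a form. Further, there is $\kappa>0$ such that, for every $\varepsilon>0$, the function $|T(t)|e^{\kappa\|\operatorname{Im}t\|}$ is bounded on the set where all $M_l(t)$ have distance at least $\varepsilon$ from $\mathbb{Z}$. A form $\lambda$ is \textit{generic} if it is non-constant on every affine subspace of positive dimension obtained by fixing the values of some, or none, of the $M_l$. These subspaces have finitely many directions, so generic forms exist.

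\begin{lemma}
\label{eval}
Let $T$ be a kernel, $\lambda$ a generic form, $p\in\Q[t]$, and let $D_1,\ldots,D_m$ be forms. Suppose that $c\in\R^k$ satisfies $D_j(c)\neq0$ and $M_l(c)\notin\mathbb{Z}$ for all $j$ and $l$. Then
\[
J(s)=\frac{1}{(2\pi i)^k}\int_{c+i\R^k}\frac{p(t)}{D_1(t)\cdots D_m(t)}\,T(t)\,e^{s\lambda(t)}\,dt
\]
belongs to $\mathcal{H}$.
\end{lemma}
\begin{proof}
Because $T$ decays exponentially, $J$ is smooth, is unchanged by small perturbations of $c$, and satisfies $J(s)=O(e^{s\lambda(c)})$ on $\R$. We use induction on $k$ and, for fixed $k$, on $m+\deg p$. The cases $k=0$ and $p=0$ are immediate. Let $k\geq1$.

Suppose first that $\lambda=\lambda_0+\sum_j\lambda_jD_j$ with rational coefficients. Then $J'-\lambda_0J$ is a rational combination of integrals with one denominator fewer, and so lies in $\mathcal{H}$. Since $\lambda$ is non-constant, we may assume that $\lambda(c)\neq\lambda_0$. The function $e^{-\lambda_0s}J(s)$ then tends to zero at one end of the real line. On the corresponding half-line, (H1) shows that it is an element of $\mathcal{H}_0$ plus a constant, and (H2) shows that the constant lies in $\cZ$. Hence $J(0)\in\cZ$. By continuity and (H2), the constant of integration on the other half-line also lies in $\cZ$. Thus $J\in\mathcal{H}$.

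Otherwise there is a rational vector $\tau$ along which every $D_j$ is constant while $\lambda$ is not. Scale it so that translation by $\tau$ changes every form occurring in $T$ by an even integer, and put $\mu=\lambda(t+\tau)-\lambda(t)\neq0$. The integral over $c+\tau+i\R^k$ equals $e^{s\mu}(J+J_1)$, where $J_1$ has the numerator $p(t+\tau)-p(t)$. By induction $J_1\in\mathcal{H}$.

Perturb $c$ so that the segment from $c$ to $c+\tau$ crosses the distinct hyperplanes of the form $\{M_l=j\}$, $j\in\mathbb{Z}$, one at a time. Move the contour along this segment. The real parts of the $D_j$ do not change. At the crossing of a hyperplane $H$, write $t=t'+z\tau$ with $t'\in H$, and choose rational coordinates on $H$. The integral changes by a rational multiple of $(2\pi i)^{1-k}$ times the integral over $t'$ of the residue at $z=0$. This residue is a finite sum of terms
\[
s^r\,\frac{p^*(t')}{D_1(t')\cdots D_m(t')}\,T^*(t')\,e^{s\lambda(t')},
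\]
where $p^*$ is a rational polynomial and $T^*$ is a Laurent coefficient of $T(t'+z\tau)$.

Expanding the sines and exponentials shows that $T^*$ has the shape of a kernel. Its denominator is built from those $M_l$ that are non-constant on $H$, and none of these takes an integer value at the crossing point. Cauchy's formula on a small circle $|z|=\rho$, with $\rho$ depending on $\varepsilon$ but not on $t'$, gives the decay condition for $T^*$. The restriction of $\lambda$ to $H$ is generic. By induction on $k$, every crossing contributes an element of $\mathcal{H}$.

It follows that $(e^{s\mu}-1)J\in\mathcal{H}$. For suitable $N$, the factor $e^{s\mu}-1$ is invertible in $\mathcal{H}_0$ on each half-line. Since $J$ is continuous, $J\in\mathcal{H}$.
\end{proof}

Now let $G_L$ be centered. The integrand of \eqref{mb} is holomorphic and decays exponentially in a tube around $i\R^k$. We may therefore move the contour to $c+i\R^k$ for a small $c$ at which none of the non-zero forms $M$ in \eqref{pair} vanishes. By \eqref{pair}, the integrand equals $Tp/(D_1\cdots D_m)$, where $T$ is a power of $\pi$ times the product of the separator sines divided by the product of the clique sines. Inequality \eqref{decay} shows that $T$ is a kernel. Lemma \ref{eval}, evaluated at $s=0$, proves the theorem. \hfill$\square$

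\section*{Appendix B}
Proof of Theorem \ref{lowerZ}.

\medskip\noindent
Let $\mathbb{K}$ be the field generated by the roots of unity and by the marginal likelihoods of SGs with two cliques whose labeled edges all share a node. We must show that $\cZ\subseteq\mathbb{K}$.

\begin{lemma}
\label{two}
Let a non-empty finite set $\mathcal{R}$ be divided into groups by a map $s:\mathcal{R}\to\{0,\ldots,m\}$, the groups $1,\ldots,m$ being non-empty. Let $U\subseteq\R^{\mathcal{R}}$ be a log-linear space, let $c_r$, $r\in\mathcal{R}$, be rational numbers with integer sum, and let $M\geq0$ be an integer. Put $y_0=1$. If
\begin{equation}
\int_{(1,\infty)^m}(y_1\cdots y_m)^M\int_U\prod_{r\in\mathcal{R}}\frac{e^{c_r\xi_r}}{1+y_{s(r)}e^{\xi_r}}\,d\xi\,dy
\label{twoint}
\end{equation}
is finite, then it belongs to $\mathbb{K}$.
\end{lemma}
\begin{proof}
The graph has the cliques $A\cup\{v,\ell\}$ and $A\cup B\cup\{v\}$, where $A$, $B$ and $\{v,\ell\}$ are disjoint. Identify outcomes with sets of nodes. The elements of $W(G)$ are
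\[
w(x)=\rho(x_{A\cup B})+x_\ell\,\rho'(x_A)+x_v\big(\xi(x_{A\cup B})+x_\ell\,\xi'(x_A)\big),
\]
with four arbitrary functions. All labels will lie on edges $\{v,k\}$. For $k\in A\cup B$, such a label can equate the values of $\xi$ at any two sets differing only in $k$. For $k\in A$, a label with $x_\ell=1$ does the same for $\xi+\xi'$.

Place nodes $a_0,\ldots,a_m$ in $A$ and a node $b_r$ in $B$ for each $r\in\mathcal{R}$. Put $\xi_r=\xi(\{a_{s(r)},b_r\})$, fix $r_0\in\mathcal{R}$, and consider the system
\[
(\xi_r)_r\in U,\qquad \xi_*-\xi_{r_0}=\sum_rc_r(\xi_r-\xi_{r_0}).
\]
It involves only differences from $\xi_{r_0}$. By introducing more unknowns, it can therefore be written as a list of equations $z_1-z_2=z_3-z_4$, with repetitions allowed. Represent $\xi_*$ and each further unknown by the value of $\xi$ at the singleton of its own new node of $B$.

For each equation take new nodes $p,p'\in A$ and $q\in B$, and label the edge $\{v,p'\}$ with the contexts $\{p,\ell\}$ and $\{p,q,\ell\}$. These two labels can be solved for $\xi'(pp')$ exactly when
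\[
\xi(p)-\xi(pp')=\xi(pq)-\xi(pp'q).
\]
Equate these four values with the four unknowns as follows. To force $\xi(x)=\xi(x')$, take a new node $k\in A$ and label every step of the path that goes from $x$ to $x\cup\{k\}$, then by a shortest route to $x'\cup\{k\}$, and then to $x'$. The interior sets of the path contain $k$ and are used nowhere else. The labels thus impose exactly the required system on the unknowns.

Let $h_0$ be the indicator that $x_{A\cup B}$ is none of the sets $\{a_{s(r)},b_r\}$, and put
\[
h=h_0+x_\ell\,\one[x_A=\{a_0\}]+x_\ell(1-x_v)\sum_{s=1}^m\one[x_A=\{a_s\}].
\]
For this function $\xi=0$, and $\xi'$ vanishes at every set where a label uses it. Hence $h\in W(G_L)$ and $h\geq0$. For each $r$, its zero set contains the cells with $(x_v,x_\ell)=(0,0)$ and $(1,0)$, and also the cell with $(1,1)$ if $s(r)\geq1$. It contains no others. The corresponding face $W'$ consists of the functions
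\[
\rho_r+x_v\xi_r+x_\ell\eta_{s(r)},\qquad \rho\in\R^{\mathcal{R}},\quad \xi\in U,\quad \eta\in\R^m.
\]
For integers $j_s\geq0$, let $b$ represent the functional $\sum_r\rho_r+\sum_rc_r\xi_r+\sum_s(j_s+1)\eta_s$ on $W'$. It is integral in $W(G_L)$, because $\sum_rc_r\xi_r=\xi_*+(\sum_rc_r-1)\xi_{r_0}$. Integrate out $\rho$ and substitute $y_s=1+e^{\eta_s}$. Up to a rational factor, $Z_{W'}(b)$ becomes \eqref{twoint} with $\prod_s(y_s-1)^{j_s}$ in place of $(y_1\cdots y_m)^M$. By the binomial theorem, \eqref{twoint} is a positive rational combination of such integrals, each of which is then finite. Lemma \ref{span} completes the proof.
\end{proof}

We next evaluate \eqref{twoint} in special cases. For $0<c<1$ put $f_c(\xi)=e^{c\xi}/(1+e^\xi)$. Then $f_c(-\xi)=f_{1-c}(\xi)$, and $\int f_c(\xi)e^{u\xi}d\xi=\pi/\sin\pi(c+u)$ for imaginary $u$. Call an element $r$ \textit{free} if $U$ leaves $\xi_r$ unconstrained. A free element of group $s$ with exponent $c$ contributes the factor $y_s^{-c}\pi/\sin\pi c$. For $m=0$, free elements with exponents $(1/2,1/2)$ give $\pi^2$, and exponents $(1/2,1/4,1/4)$ give $2\pi^3$. Thus $\pi\in\mathbb{K}$.

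For $1\leq j\leq m$, a \textit{block of type} $j$ consists of $m$ positive and $m$ negative elements. Each half has the exponents $1/(4m),3/(4m),\ldots,(2m-1)/(4m)$. One positive element is placed in each of the groups $j,\ldots,m$, and all other elements are placed in group $0$. The only constraint on the block is that the two halves have equal sums of the $\xi_r$. Constants satisfy this constraint.

Translate each $\xi_r$ by $\log y_{s(r)}$. The block then contributes a product of rational powers of the $y_s$, times $g(\log(y_j\cdots y_m))$, where $g$ is the convolution of the functions $f_{(2l+1)/(4m)}$ for $0\leq l<2m$. Its transform is
\[
\prod_{l=0}^{2m-1}\frac{\pi}{\sin\pi(u+(2l+1)/(4m))}=\frac{2^{2m-1}\pi^{2m}}{\sin\pi(2mu+1/2)},
\]
so $g(\xi)=(2\pi)^{2m-1}(2m)^{-1}f_{1/2}(\xi/(2m))$.

Take one block of each type in a set $\mathcal{J}\subseteq\{1,\ldots,m\}$. A large $M$, together with free elements in the groups $1,\ldots,m$, lets us prescribe any rational power of each $y_s$. If necessary, one free element in group $0$ makes $\sum_rc_r$ an integer. Substitute $y_s=x_s^{-2mN}$. All constant factors are non-zero elements of $\mathbb{K}$, so for all positive integers $N,\nu_1,\ldots,\nu_m$,
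\[
\int_{(0,1)^m}\prod_{s=1}^mx_s^{\nu_s-1}\prod_{j\in\mathcal{J}}\frac{1}{1+(x_j\cdots x_m)^N}\,dx\in\mathbb{K}.
\]
If $\sigma^N=-1$, then $1/(t-\sigma)$ is a $\Q(\sigma)$-linear combination of the functions $t^{l-1}/(1+t^N)$ with $1\leq l\leq N$. The substitution $t_j=x_j\cdots x_m$ therefore shows that
\begin{equation}
I(\sigma_1,\ldots,\sigma_m;1)\in\mathbb{K}\quad\text{if $\sigma_1\neq0$ and every non-zero $\sigma_j$ satisfies $\sigma_j^N=-1$.}
\label{odd}
\end{equation}

It remains to pass from \eqref{odd} to arbitrary roots of unity. Fix $N\geq2$, and take non-commuting letters $e_\sigma$ indexed by zero and the $N$th roots of unity. We use the standard generating series of hyperlogarithms \citep[Section 5]{Brown09}. This is the solution $Y(z)$ of
\[
Y'=Y\sum_\sigma\frac{e_\sigma}{z-\sigma}
\]
in the unit disc, cut along the negative axis, that is asymptotic to $z^{e_0}$ at zero. The coefficient of $e_{\sigma_1}\cdots e_{\sigma_m}$ is $I(\sigma_1,\ldots,\sigma_m;z)$ when $\sigma_1\neq0$. The other coefficients are rational polynomials in these and $\log z$. Near one, $Y(z)=\Psi\,(1-z)^{e_1}Y_1(z)$, where $Y_1$ is holomorphic and $Y_1(1)=1$. The coefficients of the constant series $\Psi$ include all cyclotomic multiple zeta values formed from these letters. Its constant term is one, and its coefficient of $e_1^m$ is zero for $m\geq1$.

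Put $\omega=e^{i\pi/N}$. Rescaling the integration variables and using \eqref{odd} shows that $Y(\omega)$ and $Y(\bar\omega)$ have coefficients in $\mathbb{K}$. Let $\tilde Y(z)$ be obtained from $Y(1/z)$ by the substitutions $e_\sigma\mapsto e_{1/\sigma}$ for $\sigma\neq0$ and $e_0\mapsto-e_0-\sum_{\sigma\neq0}e_\sigma$. It solves the same equation outside the disc, and its values at $\omega$ and $\bar\omega$ also have coefficients in $\mathbb{K}$.

Continue $Y$ once around the point $1$, leaving the disc at $\bar\omega$ and returning at $\omega$. This multiplies $Y$ on the left by
\[
Y(\bar\omega)\tilde Y(\bar\omega)^{-1}\tilde Y(\omega)Y(\omega)^{-1}=\Psi\exp(2\pi ie_1)\Psi^{-1}.
\]
Taking the formal logarithm shows that $\Theta=\Psi e_1\Psi^{-1}$ has coefficients in $\mathbb{K}$. With subscripts on $\Psi$ and $\Theta$ denoting homogeneous parts, the identity $\Psi e_1=\Theta\Psi$ gives
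\[
\Psi_me_1-e_1\Psi_m=\sum_{j=2}^{m+1}\Theta_j\Psi_{m+1-j}.
\]
The only homogeneous elements of degree $m$ that commute with $e_1$ are the multiples of $e_1^m$, and that coefficient of $\Psi$ is known. By induction, $\Psi_m$ is therefore the unique solution of a linear system over $\mathbb{K}$, and has coefficients in $\mathbb{K}$. Since $N$ is arbitrary, $\cZ\subseteq\mathbb{K}$. \hfill$\square$

\section*{Appendix C}
Proof of Lemma \ref{cube}.

\medskip\noindent
We use the following consequence of the presentation of the ring of periods in \citet{Ayoub14}. The equivalence of the usual definitions of periods is proved in \citet{Huber17}. For every period $\varpi$ there are an integer $j$ and a function $f$, holomorphic near the closed unit polydisc in some $\mathbb{C}^m$ and algebraic over $\Q(z_1,\ldots,z_m)$, such that
\[
(2\pi i)^j\varpi=\int_{[0,1]^m}f(z)\,dz.
\]

We first replace $f$ by a rational function, using the normalization argument of \citet{Artin65}. Let $\mathcal{O}$ be the integral closure of $\Q[z,f]$ in its field of fractions. Its elements are meromorphic and locally bounded near the polydisc, hence holomorphic. They define a holomorphic section of the projection $(\operatorname{Spec}\mathcal{O})(\mathbb{C})\to\mathbb{C}^m$. The source is normal of dimension $m$, and therefore analytically irreducible at every point. The image of the section is thus open, and the projection is \'etale along it.

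By the local structure theorem for \'etale maps \citep[Theorem I.3.14]{Milne80}, near each point of the cube we can write $f(z)=P_1(z,g(z))/P_2(z,g(z))$ with non-vanishing denominator. Here $g(z)$ is a simple root of $P(z,\cdot)$, and $P,P_1,P_2\in\Q[z,y]$. Locally in $z$, Cauchy's formula gives
\[
2\pi i\,f(z)=\oint\frac{P_1(z,y)}{P_2(z,y)}\,\frac{\partial_yP(z,y)}{P(z,y)}\,dy,
\]
taken around a fixed small square with corners in $\Q(i)$, on which the integrand has no pole. By compactness, the cube can be divided into finitely many rational boxes, on each of which one such formula holds. Parameterize the boxes and the sides of the squares affinely, multiply each fraction above and below by the conjugate of its denominator, and take real or imaginary parts.

It follows that every real period is an integer power of $\pi$ times an integral
\begin{equation}
\int_{[0,1]^m}\frac{A(z)}{B(z)}\,dz,\qquad A,B\in\Q[z],\quad B>0\text{ on }[0,1]^m,
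\label{rat}
\end{equation}
for some $m$. The number $\pi=\int_0^14\,dz/(1+z^2)$ is itself of this form. Finitely many such integrals can be given a common dimension $m$ and a common denominator $B$. It remains to place them in one space $V(W_0)$.

Substitute $z_j=t_j/(1+t_j)$ and put $Q(t)=B(z)\prod_j(1+t_j)^N$ for large $N$. As in the theorems of Bernstein and P\'olya, the coefficient of $t^\nu$ in $Q$ is
\[
\prod_j\binom{N}{\nu_j}\cdot\big(B(\nu/N)+O(1/N)\big),
\]
uniformly for $\nu\in\{0,\ldots,N\}^m$. Choose $N$ so that all these coefficients are positive and $N-2$ bounds the degrees of the numerators $A$. After scaling $A$ and $B$, the coefficients of $Q$ are integers. Each integral \eqref{rat} is then a rational combination of the integrals
\begin{equation}
\int_{(0,\infty)^m}\frac{t^\nu}{Q(t)}\,\frac{dt_1\cdots dt_m}{t_1\cdots t_m},\qquad\nu\in\{1,\ldots,N-1\}^m.
\label{euler}
\end{equation}

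Write $Q=\sum_{x\in F}t^{\nu(x)}$, repeating each monomial according to its coefficient. Let $W_0$ consist of the affine functions of $\nu(x)$. Integrating out the constant term shows that \eqref{euler} is a rational multiple of $Z_{W_0}(\one_x)$ for any cell with $\nu(x)=\nu$. This table is admissible, since a non-zero affine function that is non-negative on $\{0,\ldots,N\}^m$ is positive at the interior points. Hence all the integrals \eqref{rat} under consideration lie in $V(W_0)$. \hfill$\square$

\end{document}
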